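\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Near-Optimal Randomized and Quantum Matvec Lower Bounds\\ for Nonnegative Matrix Games of Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmarkar, O'Carroll and Sidford solve zero-sum games with bounded payoffs to accuracy $\epsilon$ using $\tilde O(\epsilon^{-2/3})$ matrix-vector products (matvecs). We determine how far this rate extends to packing and covering linear programs, normalized as games with payoffs in $[0,w]$ and value in $[1/2,1]$. For every width $w\ge1$, in dimension polynomial in $1/\epsilon$, any randomized or quantum algorithm needs $\tilde\Omega(\min\{w^{1/3}\epsilon^{-2/3},\epsilon^{-1}\})$ matvecs even to estimate the value. A deterministic algorithm with exact matvecs matches this up to polylogarithmic factors.

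The main tool is a direct-sum theorem for matvecs. Costs do not ordinarily add in this model, since one matvec queries every block of a block-diagonal matrix. We show that they do add, classically and quantumly, when each block holds a sufficiently unpredictable address of the next and the matrix is slightly perturbed.
\end{abstract}

\section{Introduction}

This paper concerns zero-sum games whose payoffs are nonnegative and may be much larger than the value. For $A\in\R^{m\times n}$ and probability simplices $\Delta^n,\Delta^m$, write
\[
\val(A)=\min_{x\in\Delta^n}\max_{y\in\Delta^m}y^\top Ax,\qquad
\gap(x,y)=\max_i[Ax]_i-\min_j[A^\top y]_j .
\]
A pair with $\gap(x,y)\le\epsilon$ is an \emph{$\epsilon$-solution}. An algorithm learns about $A$ only through \emph{matvecs} $(x,y)\mapsto(Ax,A^\top y)$. For a \emph{width} $w\ge1$ we consider the class
\[
\cG_w=\{A\in[0,w]^{m\times n}:\ 1/2\le\val(A)\le1\},
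\]
which covers two standard problems.
\begin{itemize}
\item \emph{$\ell_1$-$\ell_1$ games.} The map $a\mapsto(3+a)/4$ sends a game with payoffs in $[-1,1]$ into $\cG_1$.
\item \emph{Packing and covering.} For $A\ge0$, the program $\max\{\mathbf 1^\top x:Ax\le\mathbf 1,\,x\ge0\}$ and its covering dual have optimum $1/\val(A)$. Once this is known within a factor of two, rescaling puts $A$ in $\cG_w$, with $w$ of the order of the usual width $\|A\|_{\max}/\val(A)$. Then $\epsilon$ is a relative error.
\end{itemize}

For $\ell_1$-$\ell_1$ games, Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} lowered the $\tilde O(\epsilon^{-1})$ bound of \cite{Nem04,Nes05} to $\tilde O(\epsilon^{-2/3})$.\footnote{The symbols $\tilde O,\tilde\Omega$ suppress polylogarithmic factors in $m,n,w$ and $1/\epsilon$.} Applied to $A/w$, their theorem gives $\tilde O((w/\epsilon)^{2/3})$ on $\cG_w$. However, nonnegativity often removes the dependence on width altogether \cite{LN93,AO15,MRWZ16}, and it gives sampling methods something to exploit. This leads to our question:
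\begin{center}
\emph{How much of the $\epsilon^{-2/3}$ rate survives at width $w$,\\ if the algorithm may use randomness or query in superposition?}
\end{center}

\paragraph{Our results.} Our main theorem is a lower bound at every width. The query models are defined in Section~\ref{sec:prelim}. Neither limits the precision of a query.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds. Let $w\ge1$, $0<\epsilon\le\epsilon_0$ and $\bar\epsilon=\epsilon\log^{5/2}(1/\epsilon)$. For some $m,n\le\epsilon^{-C}$, every randomized or quantum algorithm that estimates $\val(A)$ within $\epsilon$, with probability at least $2/3$ for each $A\in\cG_w$, makes at least
\[
c\cdot\min\{w^{1/3}\bar\epsilon^{-2/3},\ \bar\epsilon^{-1}\}
\]
queries in the worst case.
\end{theorem}

The bound extends to finding an $\epsilon$-solution $(x,y)$, because $y^\top Ax$ is then within $\epsilon$ of the value. To show that it cannot be raised, we adapt the dyadic prox method of \cite{KOS26}. We bound only the number of matvecs, and not the running time.

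\begin{theorem}\label{thm:upper}
Given $w\ge1$ and $\epsilon\in(0,1)$, a deterministic algorithm finds an $\epsilon$-solution of any $A\in\cG_w$ with $\tilde O(\min\{w^{1/3}\epsilon^{-2/3},\epsilon^{-1}\})$ exact matvecs.
\end{theorem}

So the gain of \cite{KOS26} over $1/\epsilon$ shrinks as the cube root of the width and ends at $w=1/\epsilon$. At no width can a randomized or quantum algorithm improve on this by more than polylogarithmic factors.

One component of the construction also treats the other setting of \cite{KOS26}. In an \emph{$\ell_2$-$\ell_1$ game}, $x$ ranges over the Euclidean unit ball and the rows of $A$ have norm at most one.

\begin{theorem}\label{thm:svm}
For small $\epsilon$, a randomized or quantum algorithm that estimates the value of every $\ell_2$-$\ell_1$ game within $\epsilon$, with probability at least $2/3$, needs $\Omega(\epsilon^{-2/3})$ queries. This holds for some $m,n=O(\epsilon^{-2/3})$.
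\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Source & Type & Algorithms & Matvecs on $\cG_w$\\
\midrule
\cite{KOS26} & upper & deterministic & $w^{2/3}\epsilon^{-2/3}$\\
Theorem~\ref{thm:upper} & upper & deterministic & $w^{1/3}\epsilon^{-2/3}$\\
\midrule
\cite{KS} & lower & deterministic & $\epsilon^{-2/3}$\\
\cite{WF26} & lower & randomized & $\epsilon^{-2/3}$\\
Theorem~\ref{thm:main} & lower & randomized, quantum & $w^{1/3}\epsilon^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{Comparison with results for matrix games when $1\le w\le1/\epsilon$, up to polylogarithmic factors. See the text for \cite{DK26}.}
\end{table}

\paragraph{Other lower bounds.} Kornowski and Shamir \cite{KS} proved the deterministic $\tilde\Omega(\epsilon^{-2/3})$ bound for matrix games. Wu and Fang \cite{WF26} extended it to randomized algorithms that output an $\epsilon$-solution. They lose a factor $\log^{7/3}(1/\epsilon)\log\log(1/\epsilon)$ for $\ell_1$-$\ell_1$ games and $\log^{2}(1/\epsilon)\log\log(1/\epsilon)$ for $\ell_2$-$\ell_1$ games. Our losses are $\log^{5/3}(1/\epsilon)$ and a constant, although our $\ell_1$-$\ell_1$ instances have much larger dimension than theirs.

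Diakonikolas and Kornowski \cite{DK26} recently gave nearly tight oracle bounds for packing and covering programs. We have seen only parts of that paper. We use none of its results, and we claim no priority for deterministic bounds or for the width-independent rate $1/\epsilon$. To our knowledge, the randomized bound at intermediate widths and the quantum bounds are new. The earlier width-dependent lower bound of Klein and Young \cite{KY99} is for the more restrictive Dantzig--Wolfe model.

\paragraph{Techniques.} The main new ingredient is the direct-sum theorem (Theorem~\ref{thm:sum}). We apply it to blocks that hide the determinant of a random orthogonal matrix. The quantum hardness of such a sign, and the rank argument that proves it, come from Childs \cite{Chi26} and Augustino et al.\ \cite{ACF26}. The latter also use the eigenvalue that the determinant forces. Classical conditioning arguments for Gaussian and Haar matrices appear in \cite{SER18,BHSW20,DEM26}. Using the answers to logarithmically many hard instances as an address is the idea behind cheat sheets \cite{ABK16}. Our quantum proof uses the hybrid method \cite{BBBV97} and views a purified oracle in the Fourier basis, as Zhandry \cite{Zha19} does.

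\paragraph{Paper organization.} Section~\ref{sec:prelim} defines the models and Section~\ref{sec:overview} outlines the lower bound. Section~\ref{sec:sum} proves the direct-sum theorem, Section~\ref{sec:games} builds the hard games, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:main} deduces the three theorems. One subroutine is analyzed in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.} We write $[v]_i$ or $v_i$ for a coordinate and $[k]=\{1,\dots,k\}$. For matrices, $\ip{\cdot,\cdot}$ is the trace inner product. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the operator, Frobenius, nuclear and entrywise maximum norms. Products, roots, exponentials and inequalities of vectors are entrywise. All maps are measurable.

\paragraph{Randomized algorithms.} A query is any pair $(x,y)\in\R^n\times\R^m$, chosen from a random seed and the earlier answers. The answer $(Ax,A^\top y)$ is exact. An algorithm with budget $T$ is stopped after $T$ queries, also on inputs outside the promised class.

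\paragraph{Quantum algorithms.} The state space is $L^2(\Omega)$, for a $\sigma$-finite measure space $\Omega$ of the algorithm's choice. The algorithm may use a classical random seed. It alternates input-independent unitaries with queries and ends with a measurement. A query multiplies the state by $\exp(\mathrm i\ip{J_\omega,A})$, where $(J_\omega)_{\omega\in\Omega}$ are matrices of rank at most one and of arbitrary norm.

The coherent matvec $|x,z\rangle\mapsto|x,z+Ax\rangle$ is one such query, conjugated by the Fourier transform in $z\in\R^m$. The same is true for $A^\top$; compare \cite{CHL21}. In both models, if $A_0,B_1,B_2$ are known, then a query to $A_0+B_1XB_2$ costs one query to $X$.

\paragraph{Divergences.} On a simplex or a product of two simplices, put $\KL(u\|v)=\sum_iu_i\log(u_i/v_i)$ and $H(u,v)=\|\sqrt u-\sqrt v\|_2$. Recall that $H(u,v)^2\le\KL(u\|v)$. For $B\in[0,w]^{m\times n}$, the triangle inequality in the $\ell_2$ norm weighted by row $i$ gives
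\begin{equation}\label{eq:hell}
\bigl|\sqrt{[Bx]_i}-\sqrt{[Bx']_i}\bigr|\le\sqrt w\,H(x,x'),
\end{equation}
and likewise for $B^\top$.

\section{Technical overview}\label{sec:overview}

\paragraph{The obstacle.} A game of width $L$ can consist of $L$ stages. Each stage gets a $1/L$ share of the probability and has payoffs of size $L$. If each stage is a dense linear system of size $k$, then passing a signal through all of them changes the value by about $\epsilon=1/(Lk^{3/2})$. One would like to charge $k$ matvecs per stage, for a total of $Lk=L^{1/3}\epsilon^{-2/3}$.

But this matrix is block-banded, so $O(k)$ matvecs recover all the stages at once. Hiding each stage as a rank-$k$ part of a larger block does not help, because $O(k)$ random queries find all the hidden ranges. We have to force the algorithm to work on the stages in order.

\paragraph{Technique 1: Addresses and noise.} Each stage will have polynomially many independent blocks, of which only one matters. Its address is the solution to the relevant block of the previous stage. We also add a small dense Gaussian matrix. A query spread over all blocks is then too faint on a typical block to be seen through the noise. The algorithm therefore cannot start on a block until it has nearly solved the preceding one.

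\paragraph{Technique 2: Noise limits quantum precision.} The classical proof conditions on the transcript, which is not possible for quantum queries. Instead we purify the noise and change the phase of its register. This turns a rank-one query of arbitrary norm into a rank-two query of bounded norm. The bound is small enough that the phase from an unpredictable block is negligible.

\paragraph{Technique 3: Determinants as switches.} A rotation in odd dimension fixes an axis. Consequently, if all but one output of an orthogonal map $Q$ are fed back into its inputs, the remaining output equals the remaining input times $\det Q$. This linear system transmits a signal without loss, yet its sign takes $\Omega(k)$ queries to learn. Logarithmically many such signs form an address, and linear inequalities route the signal to it.

\section{A direct-sum theorem for matvecs}\label{sec:sum}

\paragraph{Assumptions.} Let $\mathcal D$ be a distribution on $d\times d$ matrices of operator norm at most one, called \emph{blocks}. Each block $Z$ has an \emph{address} $\pi(Z)$ in a finite set $\mathcal S$ and a \emph{label} $\chi(Z)\in\{\pm1\}$. Draw independent blocks $Z_{\ell,s}\sim\mathcal D$ for $\ell\in[L]$ and $s\in\mathcal S$. Fix $s_1\in\mathcal S$ and put $s_{\ell+1}=\pi(Z_{\ell,s_\ell})$. With $N=L|\mathcal S|d$ and $\sigma>0$, define
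\[
D=\bigoplus_{\ell,s}Z_{\ell,s},\qquad \tilde D=D+\sigma G,
\]
where $G$ is an independent $N\times N$ standard Gaussian matrix. It is drawn once, and queries to $\tilde D$ are answered exactly. Let $P_{\ell,s}$ be the coordinate projection onto block $(\ell,s)$.

We say that $\mathcal D$ is \emph{$(p,p_0)$-hard} for a class of algorithms if each of them, run on $Z\sim\mathcal D$, outputs $\pi(Z)$ with probability at most $p$ and outputs $\chi(Z)$ with probability at most $p_0$.

\begin{theorem}[Direct sum]\label{thm:sum}
Let $q\ge1$, and let $p_*$ be the probability that an algorithm with $T=Lq$ queries to $\tilde D$ outputs $\chi(Z_{L,s_L})$.
\begin{enumerate}
\item[(a)] If the algorithm is randomized and $\mathcal D$ is $(p,p_0)$-hard for randomized algorithms with $q$ queries, then $p_*\le p_0+L\sqrt{Tp}/\sigma$.
\item[(b)] If the algorithm is quantum and $\mathcal D$ is $(p,p_0)$-hard for quantum algorithms with $2q$ queries, then $p_*\le p_0+O(LT)\,(N^3p^4/\sigma^6)^{1/10}$.
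\end{enumerate}
\end{theorem}

We first show, in each model, that exact access to $\tilde D$ amounts to limited access to $D$.

\subsection{Noise limits precision}

\begin{lemma}[Classical queries]\label{lem:fresh}
An algorithm with $T$ matvecs to $D+\sigma G$ can be simulated exactly, for every $D$, with $T$ queries of the following kind. The simulator submits $x,y$ of norm at most one. It receives $(Dx+\sigma g,\,D^\top y+\sigma g')$, where $g,g'$ are fresh standard Gaussian vectors.
\end{lemma}

\begin{proof}
By linearity, assume that each $x_t$ is zero or a unit vector orthogonal to $x_1,\dots,x_{t-1}$, and likewise for $y_t$. Let $X_t$ and $Y_t$ project onto the orthogonal complements of $\{x_1,\dots,x_t\}$ and $\{y_1,\dots,y_t\}$. Given the earlier answers, answer $t$ is equivalent to the pair $(Y_{t-1}\tilde Dx_t,\,X_t\tilde D^\top y_t)$.

Suppose inductively that, given the earlier answers, $Y_{t-1}GX_{t-1}$ is a standard Gaussian in the corresponding space of matrices. The three terms of
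\[
Y_{t-1}GX_{t-1}=Y_{t-1}Gx_tx_t^\top+y_ty_t^\top GX_t+Y_tGX_t
\]
are its projections onto orthogonal subspaces, so they are independent. The pair above therefore has the law of $(Y_{t-1}(Dx_t+\sigma g),\,X_t(D^\top y_t+\sigma g'))$. The third term continues the induction.
\end{proof}

\begin{lemma}[Quantum queries]\label{lem:bounded}
Let $\tau>0$. A quantum algorithm with $T$ queries to $D+\sigma G$ can be simulated with $T$ phase queries $\exp(\mathrm i\ip{K,D})$ in which every $K$ has rank at most two and $\|K\|_*\le2\tau$. For every $D$ with $\|D\|\le1$, the output distributions differ by $O(N^{3/2}\sigma^{-3}\tau^{-2})$ in total variation.
\end{lemma}

\begin{proof}
Add a register whose wave function is the square root of the density of $\sigma G$, and let the queries read the noise from it. This leaves the output distribution unchanged. Fourier transform this register and call the dual variable $M\in\R^{N\times N}$. In the initial state $\Psi_0$, the entries of $M$ are independent $\mathcal N(0,1/(4\sigma^2))$. A query now acts by
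\[
\Psi(\omega,M)\ \longmapsto\ e^{\mathrm i\ip{J_\omega,D}}\,\Psi(\omega,M-J_\omega).
\]

Define $\phi(M)=M(I+M^\top M/\tau^2)^{-1}$, and let $\Gamma$ be multiplication by $e^{-\mathrm i\ip{M-\phi(M),D}}$. The unitary $\Gamma$ acts only on the new register, so it commutes with the algorithm's unitaries and measurement. We may thus start from $\Gamma\Psi_0$ and conjugate every query by $\Gamma$. The conjugated query is
\[
\Psi(\omega,M)\ \longmapsto\ e^{\mathrm i\ip{K,D}}\,\Psi(\omega,M-J_\omega),\qquad K=\phi(M)-\phi(M-J_\omega).
\]
This is a shift that does not depend on $D$, followed by a phase query.

The matrix $\phi(M)/\tau$ is the lower left block of
\[
\begin{pmatrix}I&M^\top/\tau\\-M/\tau&I\end{pmatrix}^{-1}.
\]
A rank-one change in $M$ changes this inverse by a matrix of rank at most two, so $K$ has rank at most two. Moreover $\|\phi(M)\|\le\max_s s/(1+s^2/\tau^2)=\tau/2$. Hence $\|K\|_*\le2\tau$.

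The simulator starts from $\Psi_0$ in place of $\Gamma\Psi_0$. Writing $F=M-\phi(M)$, the resulting error is at most $\|\Gamma\Psi_0-\Psi_0\|\le(\E\ip{F,D}^2)^{1/2}$. The law of $F$ is invariant under signed permutations of rows and of columns. Its entries are therefore uncorrelated and have equal variances. Since $\|F\|\le\|M\|^3/\tau^2$ and $\E\|G\|^6=O(N^3)$,
\[
\E\ip{F,D}^2=\frac{\|D\|_F^2\,\E\|F\|_F^2}{N^2}\le\E\|F\|^2=O\Bigl(\frac{N^3}{\sigma^6\tau^4}\Bigr).\qedhere
\]
\end{proof}

\subsection{The hybrid argument}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Replace the algorithm by its simulator from Lemma~\ref{lem:fresh} or Lemma~\ref{lem:bounded}. Divide the queries into $L$ \emph{epochs} of $q$ queries each. For $\ell\in[L]$, define an experiment $\mathsf H_\ell$ as follows. In epoch $i$, the oracle uses $D$ with the blocks $(j,s_j)$ for $i<j\le\ell$ set to zero. The addresses $s_j$ and the target label always refer to the original $D$.

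Experiment $\mathsf H_1$ is the true run of the simulator. Experiments $\mathsf H_\ell$ and $\mathsf H_{\ell+1}$ differ only in block $(\ell+1,s_{\ell+1})$, and only during the first $\ell$ epochs. We use the following observation.
\begin{quote}
$(*)$ The first $\ell$ epochs of $\mathsf H_\ell$ can be run with $q$ classical queries, or $2q$ quantum queries, to a single $Z\sim\mathcal D$ that plays the role of $Z_{\ell,s_\ell}$.
\end{quote}
Indeed, sample the levels below $\ell$, which determine $s_1,\dots,s_\ell$. Put $Z$ in position $(\ell,s_\ell)$ and sample all remaining blocks. This gives the correct joint law, and the positions to be zeroed are known. The block $Z$ is used only in epoch $\ell$. In the quantum case, a rank-two phase query is a product of two rank-one queries.

By $(*)$, experiment $\mathsf H_L$ succeeds with probability at most $p_0$. It remains to compare consecutive experiments. Fix $\ell<L$ and write $P=P_{\ell+1,s_{\ell+1}}$.

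\emph{(a)} For $t\le\ell q$, consider the following way to guess $\pi(Z)=s_{\ell+1}$. Run $\mathsf H_\ell$ until query $(x_t,y_t)$ is chosen, and output $s$ with probability $\frac12(\|P_{\ell+1,s}x_t\|^2+\|P_{\ell+1,s}y_t\|^2)$. These numbers sum to at most one. By $(*)$ and hardness,
\[
\E_{\mathsf H_\ell}\bigl[\|Px_t\|^2+\|Py_t\|^2\bigr]\le2p .
\]
Given $D$ and the past, the answers in the two experiments are Gaussians with covariance $\sigma^2I$. Their means are at squared distance at most $\|Px_t\|^2+\|Py_t\|^2$. By the chain rule, the joint laws of $D$, the seed and the transcript satisfy $\KL(\mathsf H_\ell\|\mathsf H_{\ell+1})\le Tp/\sigma^2$. Apply Pinsker's inequality and sum over $\ell$.

\emph{(b)} For $t\le\ell q$, let $\psi_t$ be the state of $\mathsf H_\ell$ just before phase query $t$. Guess $s_{\ell+1}$ by measuring $K$ in this state and outputting $s$ with probability $\|P_{\ell+1,s}KP_{\ell+1,s}\|_*/(2\tau)$. These numbers sum to at most one, since passing to diagonal blocks does not increase the nuclear norm. By $(*)$ and hardness, $\E\|PKP\|_*\le2\tau p$.

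The phase angles applied by the two experiments differ by at most $\|PKP\|_*$. Since $|e^{\mathrm i\alpha}-1|^2\le2|\alpha|$, the two queries send $\psi_t$ to states at expected squared distance at most $4\tau p$. Switch the queries one at a time, from last to first. By unitarity, the final states of $\mathsf H_\ell$ and $\mathsf H_{\ell+1}$ are at expected distance at most $2T\sqrt{\tau p}$. Therefore
\[
p_*\le p_0+2LT\sqrt{\tau p}+O(N^{3/2}\sigma^{-3}\tau^{-2}).
\]
Choose $\tau=(N^3\sigma^{-6}/p)^{1/5}$. Then both $\sqrt{\tau p}$ and $N^{3/2}\sigma^{-3}\tau^{-2}$ equal $(N^3p^4/\sigma^6)^{1/10}$.
\end{proof}

\section{The hard games}\label{sec:games}

We now choose the blocks and build a game whose value reveals the label of the last one.

\paragraph{Assumptions.} Fix integers $q,h,L\ge1$, and put $k=4q+1$ and $\lambda=\frac15\sqrt{k/\log k}$. Let $\Pi=I-e_1e_1^\top\in\R^{k\times k}$. Let $U$ be the Hartley matrix, with entries $k^{-1/2}(\cos(2\pi ij/k)+\sin(2\pi ij/k))$. It is orthogonal and $\|U\|_{\max}\le\sqrt{2/k}$.

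\subsection{Determinant switches}

For an orthogonal $k\times k$ matrix $Q$, let $O_Q$ be the rotation obtained by multiplying its first row by $\det Q$. Put
\[
R_Q=U\Pi(Q-I)=U\Pi(O_Q-I).
\]
Call $Q$ \emph{good} if $\|\lambda R_Q\|_{\max}\le1$ and $O_Q$ fixes some vector $\xi_Q$ with $[\xi_Q]_1=1$ and $\|\xi_Q\|_2\le20\sqrt k$.

\begin{lemma}\label{lem:switch}
A Haar orthogonal matrix is good with probability at least $9/10$. If $Q$ is good, then $R_Q\xi_Q=0$, $[Q\xi_Q]_1=\det Q$, and
\begin{equation}\label{eq:transfer}
\bigl|\det Q\cdot[Q\xi]_1-[\xi]_1\bigr|\le20k\,\|R_Q\xi\|_\infty\qquad\text{for all }\xi\in\R^k .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $O_Q$ is Haar on $SO(k)$. Since $k$ is odd, its fixed space is nonzero. Choose a uniform unit vector $v$ in that space. By invariance under conjugation, $v$ is uniform on the sphere. The density of $v_1$ is at most $\sqrt{k/(2\pi)}$, so $|v_1|\ge1/(20\sqrt k)$ except with probability $1/20$. Take $\xi_Q=v/v_1$.

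Each entry of $U\Pi O_Q$ is the inner product of a uniform unit vector with a fixed vector of norm at most one. It exceeds $t$ in absolute value with probability at most $2e^{-kt^2/2}$. So, except with probability $1/20$,
\[
\|R_Q\|_{\max}\le\sqrt{2\log(40k^2)/k}+\sqrt{2/k}\le1/\lambda .
\]

The two identities follow from $O_Q\xi_Q=\xi_Q$. For \eqref{eq:transfer}, let $r=(O_Q-I)\xi$, so that the left side is $|r_1|$. Since $\ip{\xi_Q,r}=0$,
\[
|r_1|=|\ip{\xi_Q,\Pi r}|\le20\sqrt k\,\|U\Pi r\|_2\le20k\,\|R_Q\xi\|_\infty.\qedhere
\]
\end{proof}

Let $\mathcal D$ be the law of $Z=Q_1\oplus\dots\oplus Q_h$, where the $Q_i$ are independent Haar orthogonal matrices conditioned to be good. Set
\[
\mathcal S=\{\pm1\}^h,\qquad\pi(Z)=(\det Q_1,\dots,\det Q_h),\qquad\chi(Z)=\det Q_1 .
\]
The next proof follows \cite{DEM26} in the classical case and \cite{Chi26,ACF26} in the quantum case.

\begin{lemma}\label{lem:hard}
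The distribution $\mathcal D$ is $((5/9)^h,5/9)$-hard for randomized algorithms with $q$ queries and for quantum algorithms with $2q$ queries.
\end{lemma}

\begin{proof}
We first show that for unconditioned Haar matrices, the output is independent of $\pi(Z)$.

A classical query reveals one image and one preimage under each $Q_i$. A Haar isometry conditioned on the image or preimage of a fixed vector is Haar between the orthogonal complements. By induction, given the seed and the transcript, the $Q_i$ are independent, and each is uniform among the orthogonal matrices with prescribed values on a known subspace of dimension at most $2q<k$. Composing $Q_i$ with a reflection that fixes this subspace preserves its conditional law and reverses its determinant. So $\pi(Z)$ is conditionally uniform.

For a quantum algorithm, fix the seed and suppose first that each family $J_\omega$ takes finitely many values. The final state is a finite sum of fixed vectors multiplied by $e^{\mathrm i\ip{J,Z}}$, with each $J$ of rank at most $2q$. Every output probability is then a linear combination of such exponentials with rank at most $4q<k$. Each diagonal block $J_i$ of such a $J$ is singular, so $J_iS_i=J_i$ for some reflection $S_i$. The substitution $Q_i\mapsto Q_iS_i$ preserves Haar measure and $\ip{J,Z}$, and it reverses $\det Q_i$. Hence $\E[e^{\mathrm i\ip{J,Z}}\mid\pi(Z)]$ is constant, as required.

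A general family $J_\omega$ is a pointwise limit of finitely valued families of rank at most one. The query unitaries then converge strongly for every $Z$, and dominated convergence gives the same conclusion.

Thus $\pi(Z)$ is guessed with probability at most $2^{-h}$ under Haar measure. Conditioning on goodness multiplies probabilities by at most $(10/9)^h$. The bound for $\chi$ is the case $h=1$, since an algorithm can sample $Q_2,\dots,Q_h$ itself.
\end{proof}

\subsection{Routing a signal}

Let $D$ be built from $\mathcal D$ as in Section~\ref{sec:sum}, so that $N=L2^hhk$. Write $Q_{\ell,s,i}$ for its $k\times k$ diagonal blocks, and put $\gamma=1/(21hkL)$.

The \emph{variables of level $\ell\in[L]$} are scalars $a_{\ell,s}$ and the coordinates of vectors $\xi_{\ell,s,i}\in\R^k$, for $s\in\mathcal S$ and $i\in[h]$. We also define constants: $a_{L+1,s}=\gamma$ if $[s]_1=1$, and $a_{L+1,s}=0$ otherwise.

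Let $\xi\in\R^N$ be the concatenation of the $\xi_{\ell,s,i}$. Given $X\in\R^{N\times N}$, write $\zeta=X\xi$ and index it in the same way. The \emph{tests of level $\ell$} are the following affine functions of the variables, for all $s,s'\in\mathcal S$ and $i\in[h]$:
\begin{enumerate}
\item[(T1)] $a_{\ell,s}-[\xi_{\ell,s,i}]_1$;
\item[(T2)] the coordinates of $\lambda U\Pi(\zeta_{\ell,s,i}-\xi_{\ell,s,i})$, and their negatives;
\item[(T3)] $\frac1h\bigl(\sum_{j\in[h]}[s']_j[\zeta_{\ell,s,j}]_1-(h-1)a_{\ell,s}-a_{\ell+1,s'}\bigr)$;
\item[(T4)] for $\ell=1$ only, $\gamma-a_{1,s_1}$.
\end{enumerate}
The game $A(X)$ has one row for each test $f$, and two columns $\pm e_v$ for each variable $v$. If $f$ has level $\ell$ and $v$ has level $\ell'$, the entry is
\begin{equation}\label{eq:game}
\frac15+\frac L5\Bigl(\mathbf 1[\ell'=\ell]+\mathbf 1[\ell'\equiv\ell+1\ (\mathrm{mod}\ L)]+f(\pm e_v)\Bigr).
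\end{equation}
The tests depend on $X$ only through linear functions of $X\xi$. So $A(X)=A(0)+B_1XB_2$ for known $B_1,B_2$, and a query to $A(X)$ costs one query to $X$. Both dimensions are $O(L4^hhk)$.

\begin{lemma}\label{lem:value}
Let $\delta=(11000\,h^2Lk^{3/2}\sqrt{\log k})^{-1}$. The entries of $A(D)$ lie in $[0.19,\,0.81L]$ and its value lies in $[0.6,\,0.61]$. If $\chi(Z_{L,s_L})=1$, the value is $3/5$. Otherwise it is at least $3/5+\delta$.
\end{lemma}

\begin{proof}
For $X=D$, a test of level $\ell$ involves only levels $\ell$ and $\ell+1$. Its coefficients lie in $[-1,1]$ and its constant term lies in $[-\gamma,\gamma]$. So the bracket in \eqref{eq:game} lies in $[-\gamma,3+\gamma]$. Since $L\gamma\le0.01$, the bounds on the entries follow.

A mixed strategy assigns to each variable the difference between the masses of its two columns. Let $\mu_\ell$ be the total mass on level $\ell$, with $\mu_{L+1}=\mu_1$. Let $r_\ell$ be the largest value of a test of level $\ell$ at this assignment. By (T2), $r_\ell\ge0$. The best row of level $\ell$ pays $\frac15+\frac L5(\mu_\ell+\mu_{\ell+1}+r_\ell)$. Averaging over $\ell$, the best row overall pays at least
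\begin{equation}\label{eq:avg}
\frac35+\frac15\sum_{\ell}r_\ell .
\end{equation}
Conversely, an assignment of $\ell_1$ norm at most $1/L$ on each level is realized with all $\mu_\ell=1/L$, by splitting the unused mass equally between two opposite columns. The zero assignment gives $\val(A(D))\le3/5+L\gamma/5\le0.61$.

\emph{Label $1$.} Set $a_{\ell,s_\ell}=\gamma$ and $\xi_{\ell,s_\ell,i}=\gamma\,\xi_{Q_{\ell,s_\ell,i}}$, and set all other variables to zero. Each level has $\ell_1$ norm at most $\gamma(1+20hk)\le1/L$. Tests (T1), (T2) and (T4) vanish. Test (T3) is nonpositive for $s\ne s_\ell$. For $s=s_\ell$ it equals
\[
\tfrac1h\bigl(\gamma(\ip{s',s_{\ell+1}}-h+1)-a_{\ell+1,s'}\bigr).
\]
This is negative if $s'\ne s_{\ell+1}$. It is zero if $s'=s_{\ell+1}$, where for $\ell=L$ we use $[s_{L+1}]_1=1$. So the value is $3/5$.

\emph{Label $-1$.} Take any strategy and abbreviate $a_\ell=a_{\ell,s_\ell}$, so that $a_{L+1}=0$. By (T1), (T2) and \eqref{eq:transfer},
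\[
[s_{\ell+1}]_i\,[\zeta_{\ell,s_\ell,i}]_1\ge a_\ell-(1+100\sqrt{k\log k})\,r_\ell\qquad\text{for every }i.
\]
Test (T3) with $(s,s')=(s_\ell,s_{\ell+1})$ now gives $a_{\ell+1}\ge a_\ell-h(2+100\sqrt{k\log k})\,r_\ell$. Test (T4) gives $a_1\ge\gamma-r_1$. Summing these inequalities yields $\gamma\le102\,h\sqrt{k\log k}\sum_\ell r_\ell$, and \eqref{eq:avg} completes the proof.
\end{proof}

\section{A matching algorithm}\label{sec:alg}

The outer loop below is the dyadic prox method of \cite{KOS26}, with a relative error test in the style of \cite{SS99}. As in \cite{KOS25,KOS26}, a failed step is charged to progress in learning $A$. Our model of $A$ is a nonnegative matrix consistent with all past answers, so \eqref{eq:hell} applies to it as well. This lets $\sqrt w$ take the place of $w$.

\paragraph{Assumptions.} Notation from Sections~\ref{sec:sum} and~\ref{sec:games} is not in force here. Fix $A\in\cG_w$ and let $P=C_0mnw/\epsilon$, for a large absolute constant $C_0$. Put
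\[
\nu=P^{-6},\quad\beta=P^{-4},\quad\Lambda=\log(1/\nu),\quad\theta=1/\Lambda,\quad\bar\eta=\max\{\Lambda,(w\epsilon)^{-1/3}\}.
\]
For $z=(x,y)\in\mathcal Z=\Delta^n\times\Delta^m$, let $F(z)=(A^\top y,-Ax)$. Given a step size $\eta$ and a center $\bar c=(\bar p,\bar q)\in\mathcal Z$ with entries at least $\nu$, let $z^+$ be $\bar c\,e^{-\eta F(z)}$, normalized on each simplex. Expanding the logarithms gives, for all $u\in\mathcal Z$,
\begin{equation}\label{eq:id}
\eta\ip{F(z),z-u}=\KL(u\|\bar c)-\KL(u\|z^+)+\KL(z\|z^+)-\KL(z\|\bar c).
\end{equation}
The maximum of the left side over $u$ is $\eta\,\gap(z)$. Steps of size $\Lambda$ are cheap at every width, as we prove in the appendix.

\begin{lemma}[Short steps]\label{lem:short}
For $\eta=\Lambda$, a point $z$ with $\KL(z\|z^+)\le\nu$ can be found deterministically with $O(\Lambda^4)$ matvecs.
\end{lemma}

\subsection{Outer loop}

Let $c_0$ be the pair of uniform distributions. A \emph{link} is a pair $(t-2^i,t)$ with $t\ge1$, $i\ge0$ and $2^i\mid t$. Let $\kappa_t$ be the number of links ending at $t$.

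At step $t$, the center $\bar c$ is the normalized geometric mean of the points $c_{t'}$ over the links $(t',t)$. Its entries are at least $\nu$, by the AM--GM inequality. The sum $V_t(u)=\sum_{(t',t)}\KL(u\|c_{t'})$ equals $\kappa_t\KL(u\|\bar c)$ plus a constant. Call $(\eta,z)$ \emph{valid} if $\eta\ge\Lambda$ and
\[
\KL(z\|z^+)\le\min\bigl\{1/w,\ \beta+H(z,c_{t-1})^2/(2\Lambda)\bigr\}.
\]
Step $t$ finds a valid pair $(\eta_t,z_t)$ and, with $z_t^+=(x^+,y^+)$, sets
\[
c_t=(p_t,q_t)=\bigl((1-n\nu)x^++\nu\mathbf 1,\ (1-m\nu)y^++\nu\mathbf 1\bigr).
\]
The loop stops when $S=\sum_t\kappa_t\eta_t$ reaches $\Lambda^2/\epsilon$. It returns $\bar z=S^{-1}\sum_t\kappa_t\eta_tz_t$. There are at most $\Lambda/\epsilon+1\le P^2$ steps, so the links have at most $\Lambda$ different lengths.

\begin{lemma}\label{lem:outer}
After any number $T\ge1$ of steps, the following hold.
\begin{enumerate}
\item[(a)] $S\,\gap(\bar z)+\frac12\sum_tV_t(z_t)\le\Lambda^2$.
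\item[(b)] For $t\in[T]$, we have $Ap_t\le16$, and $[p_t]_j\le2\nu$ whenever $[A^\top q_t]_j>36$.
\item[(c)] The weights $W_{ij}=\max_{t\in[T]}[q_t]_i[p_t]_j$ satisfy $\sum_{i,j}W_{ij}A_{ij}^2=O(w\Lambda^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For all $u$ we have $\KL(u\|c_t)\le\KL(u\|z_t^+)+\beta$. In particular, $H(z_t^+,c_t)^2\le\beta$. Validity gives $\kappa_t\KL(z_t\|z_t^+)\le\Lambda\beta+V_t(z_t)/2$. Multiplying \eqref{eq:id} by $\kappa_t$,
\[
\kappa_t\eta_t\ip{F(z_t),z_t-u}+\tfrac12V_t(z_t)\le\sum_{(t',t)}\bigl[\KL(u\|c_{t'})-\KL(u\|c_t)\bigr]+2\Lambda\beta .
\]
Sum over $t$. The links of each length telescope to at most $\log(mn)\le\Lambda/6$. Now maximize over $u$.

(b) Write $z_t=(x,y)$. By \eqref{eq:id}, $\eta_t\gap(z_t)\le2\Lambda+1$, so $\gap(z_t)\le3$. Since $\min_j[A^\top y]_j\le\val(A)\le1$, we get $Ax\le4$. Also $H(z_t,c_t)\le2/\sqrt w$, so \eqref{eq:hell} gives $Ap_t\le16$. If $[A^\top q_t]_j>36$, then \eqref{eq:hell} gives $[A^\top y]_j\ge16$. Hence $x_j^+\le e^{-15\eta_t}/\nu\le\nu$ and $[p_t]_j\le2\nu$.

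(c) We use the Rademacher--Menshov argument. Let $Y_0=0$, and for $t\ge1$ let $Y_t$ have entries $\sqrt{A_{ij}[q_t]_i[p_t]_j}$. The binary expansion of $t$ writes $Y_t$ as a sum of increments over at most $\Lambda$ distinct links. By Cauchy--Schwarz in each entry,
\[
\sum_{i,j}W_{ij}A_{ij}\le\Lambda\sum_{(t',t):\,t\le T}\|Y_t-Y_{t'}\|_F^2 .
\]
At most $\Lambda$ links start at $0$, and each contributes at most $16$ by (b).

Consider any other link, with centers $(p,q)$ and $(p',q')$, and a column $j$. Name the centers so that $p_j\ge p_j'$. The column contributes at most
\[
2[A^\top q]_j\bigl(\sqrt{p_j}-\sqrt{p_j'}\bigr)^2+2\sum_iA_{ij}\min\{p_j,p_j'\}\bigl(\sqrt{q_i}-\sqrt{q_i'}\bigr)^2 .
\]
By (b), the link contributes at most $72H(c_t,c_{t'})^2+4nw\nu$. The triangle inequality through $z_t^+$ and $z_t$ gives $\sum_{(t',t)}H(c_t,c_{t'})^2=O(V_t(z_t)+\Lambda\beta)$ for each $t$. By (a), the sum over all links is $O(\Lambda^2)$. Finally, $A_{ij}^2\le wA_{ij}$.
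\end{proof}

\subsection{Inner loop}

Let $\mathcal C$ be the compact convex set of matrices in $[0,w]^{m\times n}$ that agree with all answers so far. Let $\|B\|_W^2=\sum_{i,j}W_{ij}B_{ij}^2$, using the weights of the completed steps. Step $t$ finds a valid pair as follows.
\begin{enumerate}
\item Compute a point $z^0$ by Lemma~\ref{lem:short}, and query $z^0$ and $c_{t-1}$. Accept $(\Lambda,z^0)$ if $t=1$, or $\bar\eta=\Lambda$, or $\Lambda\sqrt w\,H(z^0,c_{t-1})\ge\theta/2$. Otherwise continue.
\item Let $\hat A$ minimize $\|\cdot\|_W$ over $\mathcal C$. Let $\hat z(\eta)$ be the saddle point of
\[
\eta\,y^\top\hat Ax+\KL(x\|\bar p)-\KL(y\|\bar q).
\]
Choose the largest $\eta\in[\Lambda,\bar\eta]$ with $\eta\sqrt w\,H(\hat z(\eta),c_{t-1})\le\theta$.
\item Query $z=\hat z(\eta)$. Accept $(\eta,z)$ if it is valid. Otherwise \emph{reject} it and return to item 2.
\end{enumerate}

We check that item 2 is well defined. The saddle point is unique and continuous in $\eta$, and it is a fixed point of the map $z\mapsto z^+$ for $\hat A$. Apply \eqref{eq:id} for $\hat A$ with $(z,u)=(z^0,\hat z(\Lambda))$ and with $(z,u)=(\hat z(\Lambda),z^0)$, and add. The left sides cancel. Since $\hat A$ agrees with $A$ at $z^0$, we obtain
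\[
\KL(z^0\|\hat z(\Lambda))\le\KL(z^0\|(z^0)^+)\le\nu .
\]
As $\Lambda\sqrt{w\nu}\le\theta/2$, the choice $\eta=\Lambda$ satisfies the constraint. By continuity, every accepted step with $t>1$ has
\begin{equation}\label{eq:kinetic}
\eta_t=\bar\eta\qquad\text{or}\qquad\eta_t\sqrt w\,H(z_t,c_{t-1})\ge\theta/2 .
\end{equation}

\begin{lemma}\label{lem:reject}
The whole run has $O(w\bar\eta^2\Lambda^5)$ rejections.
\end{lemma}

\begin{proof}
Consider a trial $z=(x,y)$. Write $c_{t-1}=(p,q)$ and $\rho=H(z,c_{t-1})$, so that $\eta\sqrt w\rho\le\theta$. Let $A'$ minimize $\|\cdot\|_W$ over $\mathcal C$ after $z$ is queried, and put $E=A'-\hat A$. We claim that
\begin{equation}\label{eq:claim}
\KL(z\|z^+)=O\bigl((\eta^2\|E\|_W^2+\theta^2)\rho^2+nw\nu\bigr).
\end{equation}

The claim implies the lemma. For large $C_0$, it shows that a trial with $\eta\|E\|_W\le\theta$ is valid. Since $A'$ lies in the convex set over which $\hat A$ has minimum norm, $\|A'\|_W^2\ge\|\hat A\|_W^2+\|E\|_W^2$. So each rejection raises $\min_{\mathcal C}\|\cdot\|_W^2$ by at least $\theta^2/\bar\eta^2$. This minimum never decreases, because $\mathcal C$ shrinks and $W$ grows. It is at most $\|A\|_W^2=O(w\Lambda^3)$.

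We now prove \eqref{eq:claim}. By consistency, the errors of the model are
\[
a=(A-\hat A)x=E(x-p),\qquad b=(A-\hat A)^\top y=E^\top(y-q).
\]
We have $y^+\propto ye^{\eta a}$ and $x^+\propto xe^{-\eta b}$. Using $\log s\le s-1$,
\begin{equation}\label{eq:mgf}
\KL(z\|z^+)\le\sum_iy_i(e^{\eta a_i}-1-\eta a_i)+\sum_jx_j(e^{-\eta b_j}-1+\eta b_j).
\end{equation}

\emph{Heavy columns.} Call $j$ heavy if $[A^\top q]_j>36$, and light otherwise. For heavy $j$, \eqref{eq:hell} shows that $[A^\top y]_j$ and $[\hat A^\top y]_j$ are both at least $25$. On the other hand, $\min_j[\hat A^\top y]_j\le y^\top\hat Ap\le16$. Since $x\propto\bar pe^{-\eta\hat A^\top y}$, both $x_j$ and $x_je^{-\eta b_j}$ are at most $e^{-9\eta}/\nu\le\nu^8$. Heavy columns thus contribute at most $\nu$ to \eqref{eq:mgf}.

\emph{Uniform bounds.} With $d=\sqrt x-\sqrt p$ we have $a=2E(\sqrt p\,d)+Ed^2$. Also $|E_{ij}|\le\min\{w,A'_{ij}+\hat A_{ij}\}$. Cauchy--Schwarz gives
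\[
|a_i|\le2\rho\sqrt{2w[Ap]_i}+w\rho^2=O(\sqrt w\rho).
\]
In the same way, $|b_j|=O(\sqrt w\rho)$ for light $j$. The remaining exponents in \eqref{eq:mgf} are therefore $O(\theta)$. Their terms sum to at most $\eta^2(\sum_iy_ia_i^2+\sum_{j\text{ light}}x_jb_j^2)$.

\emph{Second moments.} Since $y_i\le2q_i+2(\sqrt{y_i}-\sqrt{q_i})^2$, we have $\sum_iy_ia_i^2\le2\sum_iq_ia_i^2+O(w\rho^4)$. Because $W_{ij}\ge q_ip_j$,
\[
\sum_iq_i[E(\sqrt p\,d)]_i^2\le\|E\|_W^2\rho^2 .
\]
Because $d_j^2\le3\nu$ for heavy $j$,
\[
\sum_iq_i[Ed^2]_i^2\le w\rho^2\sum_j2[A^\top q]_jd_j^2\le w\rho^2(72\rho^2+6nw\nu).
\]
The same argument bounds $\sum_{j\text{ light}}x_jb_j^2$, with $Ap\le16$ used in the last display. Multiplying by $\eta^2$ and using $\eta^2w\rho^2\le\theta^2$ proves \eqref{eq:claim}.
\end{proof}

\section{Main results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=c_1/\bar\epsilon$ for a small constant $c_1$, and take $\epsilon_0$ small enough that $K\ge12$. Put $L=\lfloor\min\{w,K/12\}\rfloor$. Let $k=4q+1$ be the largest integer of this form with $Lk^{3/2}\le K$. Then $q\ge1$ and
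\[
Lq=\Omega(L^{1/3}K^{2/3})=\Omega(\min\{w^{1/3}K^{2/3},K\}).
\]
Set $h=\lceil C_1\log(Lk)\rceil$ and $\sigma=0.99^h$. Here $C_1$ is a large absolute constant, chosen before $c_1$. The hard game is $A(\tilde D)$ from Section~\ref{sec:games}. Its dimensions are $\epsilon^{-O(1)}$, and $\log(mn)=O(h)$.

Each entry of $A(\tilde D)-A(D)$ is a centered Gaussian with standard deviation at most $\sigma L\sqrt k$. With probability at least $0.99$, all of them are $O(\sigma L\sqrt{kh})$ in absolute value. For large $C_1$ this is at most $\delta/4$, with $\delta$ as in Lemma~\ref{lem:value}. On that event $A(\tilde D)\in\cG_w$. Its value is at most $3/5+\delta/4$ if $\chi(Z_{L,s_L})=1$, and at least $3/5+3\delta/4$ otherwise.

Since $h^2\sqrt{\log k}=O(\log^{5/2}(1/\epsilon))$, a small $c_1$ ensures $\epsilon<\delta/4$. Comparing a value estimate with $3/5+\delta/2$ therefore finds $\chi(Z_{L,s_L})$ with probability at least $0.99\cdot\frac23=0.66$.

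Suppose the algorithm makes at most $Lq$ queries. By Lemma~\ref{lem:hard}, Theorem~\ref{thm:sum} applies with $p=(5/9)^h$ and $p_0=5/9$. We have
\[
\frac p{\sigma^2}\le0.57^h,\qquad
\frac{N^3p^4}{\sigma^6}=(Lhk)^3\Bigl(\frac{8\,(5/9)^4}{0.99^6}\Bigr)^h\le(Lhk)^3\,0.82^h .
\]
For large $C_1$, both error terms in Theorem~\ref{thm:sum} are below $0.01$. The label is then found with probability at most $5/9+0.01<0.66$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every step terminates by Lemma~\ref{lem:reject}, and the output is an $\epsilon$-solution by Lemma~\ref{lem:outer}(a). Apart from rejections, each step uses $O(\Lambda^4)$ matvecs. The number of steps with $\eta_t=\bar\eta$ is at most
\[
\Lambda^2/(\epsilon\bar\eta)+1=\tilde O(\min\{w^{1/3}\epsilon^{-2/3},\epsilon^{-1}\}).
\]
If $\bar\eta=\Lambda$, there are no other steps and no rejections.

Otherwise $\bar\eta=(w\epsilon)^{-1/3}$ and $w\le1/\epsilon$. Lemma~\ref{lem:reject} then gives $\tilde O(w^{1/3}\epsilon^{-2/3})$ rejections, each costing one matvec. By \eqref{eq:kinetic}, each remaining step with $1<t<T$ satisfies $1\le(4w\eta_t^2V_t(z_t)/\theta^2)^{1/3}$. By H\"older's inequality and Lemma~\ref{lem:outer}(a), the number of these steps is at most
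\[
(4w/\theta^2)^{1/3}\Bigl(\sum_{t<T}\eta_t\Bigr)^{2/3}\Bigl(\sum_{t<T}V_t(z_t)\Bigr)^{1/3}=\tilde O(w^{1/3}\epsilon^{-2/3}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
Draw one good matrix $Q$ of size $k=4q+1$, as in Lemma~\ref{lem:hard} with $h=1$. The rows of the game are the linear functions
\[
\xi\mapsto\tfrac13\bigl(g(\xi)-[\xi]_1/(21k)\bigr),
\]
where $g(\xi)$ is $-[Q\xi]_1$ or a coordinate of $\pm R_Q\xi$. These rows have norm at most one, and a query to the game costs one query to $Q$.

If $\det Q=1$, the strategy $\xi_Q/\|\xi_Q\|_2$ shows that the value is at most $-1/(1260k^{3/2})$.

If $\det Q=-1$, the value is zero. Indeed, suppose that all rows are negative at some $\xi$. Then $\|R_Q\xi\|_\infty<[\xi]_1/(21k)$, so \eqref{eq:transfer} gives $-[Q\xi]_1>[\xi]_1/21>0$. The row with $g(\xi)=-[Q\xi]_1$ is then positive, a contradiction.

An estimate with error $\epsilon<1/(2520k^{3/2})$ thus determines $\det Q$. By Lemma~\ref{lem:hard}, doing so with probability $2/3$ takes more than $q$ queries. Take the largest such $k$, which is $\Theta(\epsilon^{-2/3})$.
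\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABK16} S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.
\bibitem{AO15} Z. Allen-Zhu, L. Orecchia. Using optimization to break the epsilon barrier: a faster and simpler width-independent algorithm for solving positive linear programs in parallel. SODA 2015.
\bibitem{ACF26} B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
\bibitem{BBBV97} C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT 2020.
\bibitem{Chi26} A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
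\bibitem{CHL21} A. M. Childs, S.-H. Hung, T. Li. Quantum query complexity with matrix-vector products. ICALP 2021.
\bibitem{DEM26} M. Derezi\'nski, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{DK26} J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
\bibitem{KOS25} I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. FOCS 2025.
\bibitem{KOS26} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem{KY99} P. Klein, N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046.
\bibitem{KS} G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{LFN18} H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.
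\bibitem{LN93} M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
\bibitem{MRWZ16} M. Mahoney, S. Rao, D. Wang, P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. ICALP 2016.
\bibitem{Nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.
\bibitem{Nes05} Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
\bibitem{SER18} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
\bibitem{SS99} M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.
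\bibitem{WF26} W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
\bibitem{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\end{thebibliography}

\appendix
\section{Short steps}

We prove Lemma~\ref{lem:short} by combining gradient truncation \cite{AO15} with mirror descent for relatively strongly convex functions \cite{LFN18}. Notation is as in Section~\ref{sec:alg}.

\paragraph{The iteration.} For $\eta\le\Lambda$, put $B=\eta A$ and
\[
f(x)=\log\sum_i\bar q_ie^{[Bx]_i},\qquad\Phi(x)=f(x)+\KL(x\|\bar p).
\]
The gradient of $f$ is $g(x)=B^\top y(x)\ge0$, where $y(x)\propto\bar qe^{Bx}$. Let $x^*\propto\bar pe^{-g(x^*)}$ be the minimizer of $\Phi$ on $\Delta^n$. Let $x^\circ\in\Delta^n$ satisfy $Ax^\circ\le1$. Then
\begin{equation}\label{eq:level}
\bigl|\Phi(x)-\|Bx\|_\infty\bigr|\le\Lambda,\qquad0\le\Phi(x^*)\le\Phi(x^\circ)\le2\Lambda .
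\end{equation}

Set $R=10\Lambda$, $G=4R$, $s=1/(8RG)$ and $\alpha=(1-s)/s$. We maintain $x\propto\bar pe^{-u}$, starting from $u=0$, and update
\[
u'=(1-s)u+s\tilde g,\qquad\tilde g=\min\{g(x),G\}.
\]
An update uses two matvecs. For every $\eta\le\Lambda$, it preserves the conditions $u\in[0,G]^n$ and $\ip{x^\circ,u}\le\Lambda$. In particular $\min_ju_j\le\Lambda$, so $x_j\le\nu^{18}$ whenever $u_j>G/2$.

\paragraph{One update.} Suppose $\Phi(x)\le9\Lambda$, so that $Bx\le R$. Write $g=g(x)$, $b=g-\tilde g$ and $\delta=x'-x$. Since $x'\propto xe^{-s(\tilde g-u)}$, we have $|\delta_j|\le(e^{2sG}-1)x_j\le x_j/(2R)$. Thus $\|B\delta\|_\infty\le1$. Cauchy--Schwarz gives $[B\delta]_i^2\le R\sum_jB_{ij}\delta_j^2/x_j$, and so
\[
f(x')\le f(x)+\sum_jg_j\bigl(\delta_j+R\delta_j^2/x_j\bigr).
\]

Consider a coordinate with $b_j>0$ and $u_j\le G/2$. By Jensen's inequality, the normalizer of $xe^{-s(\tilde g-u)}$ is at least $e^{-s\ip{x,g}}\ge e^{-sR}$. Hence $x_j'/x_j\le e^{-sG/2+sR}=e^{-sR}\le1-2s$. This gives $\delta_j+R\delta_j^2/x_j\le\delta_j/2\le-sx_j$. The coordinates with $u_j>G/2$ have total $\sum_jb_jx_j\le\nu^{17}$. Finally, $\sum_j\delta_j^2/x_j\le3\KL(x'\|x)$ and $3RG\le\alpha$. Together these give
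\[
f(x')\le f(x)+\ip{\tilde g,\delta}+\alpha\KL(x'\|x)-s\ip{b,x}+\nu^{17}.
\]

The point $x'$ minimizes $\ip{\tilde g,v}+\KL(v\|\bar p)+\alpha\KL(v\|x)$ over $v\in\Delta^n$. This function exceeds its minimum by exactly $(\alpha+1)\KL(v\|x')$. Take $v=x$, and then $v=x^*$. For the latter, convexity gives $f(x)+\ip{\tilde g,x^*-x}\le f(x^*)+\ip{b,x}$. We obtain
\begin{align*}
\Phi(x')&\le\Phi(x)-s\ip{b,x}+\nu^{17},\\
\Phi(x')&\le\Phi(x^*)+(1-s)\ip{b,x}+\alpha\KL(x^*\|x)-(\alpha+1)\KL(x^*\|x')+\nu^{17}.
\end{align*}
Add $\alpha$ times the first inequality to the second. The terms in $b$ cancel, so the potential $\Theta(x)=\Phi(x)-\Phi(x^*)+\KL(x^*\|x)$ satisfies
\[
\Theta(x')\le(1-s)\Theta(x)+\nu^{17}.
\]

\paragraph{Convergence.} Suppose we start with $\Phi(x)\le8\Lambda$. Then $\Theta(x)=O(\Lambda)$, since $x\ge\nu e^{-G}$. After $O(\Lambda^3)$ updates we have $\Theta\le\nu^{16}$. The first inequality above keeps $\Phi\le9\Lambda$ throughout.

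Run this procedure for $\eta=2^{-i}\Lambda$, with $i=\lceil\log_2w\rceil,\dots,0$, carrying $u$ from each stage to the next. The first stage starts with $\Phi\le\Lambda$. By \eqref{eq:level}, each stage ends with $\|Bx\|_\infty\le3\Lambda+1$, so the next starts with $\Phi\le7\Lambda+2\le8\Lambda$. The total cost is $O(\Lambda^4)$ matvecs.

At the end, $\KL(x\|x^*)\le\Phi(x)-\Phi(x^*)\le\nu^{16}$. Return $z=(x,y(x))$, for which $y^+=y(x)$ and $x^+\propto\bar pe^{-g(x)}$. The entries of $\nabla^2f$ are covariances of variables in $[0,\Lambda w]$. Hence, using Pinsker's inequality in the last step,
\[
\KL(z\|z^+)\le\KL(x\|x^*)+2\|g(x)-g(x^*)\|_\infty\le\nu^{16}+2(\Lambda w)^2\|x-x^*\|_1\le\nu .
\]
This proves Lemma~\ref{lem:short}.\hfill$\square$

\end{document}
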